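# Slow Minima of Graph Neural Networks: Implicit Deceleration by Skip Connections and More Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on a linear graph neural network (GNN) with skip connections converges at a linear rate if the graph features have full rank and the weight products stay well conditioned during training. We show that without the second condition the rate can degrade almost to $1/t$, at any width. We construct trees with orthonormal multi-hop features on which, from almost every point of an open set, the training loss is $\Theta(t^{-k/(k-1)})$ and the test loss is $\Theta(t^{-1/(k-1)})$. When the width equals the input dimension, $k$ can be the Fibonacci number $F_H$, where $H$ is the depth. For deep networks with a small first layer, this happens with probability arbitrarily close to one. For scalar labels, removing the skip connections restores the linear rate from the same initialization. The barrier $1/t$ is optimal among bounded trajectories. The width threshold is exact for scalar labels: with input dimension $m_x$, slow minima exist for some dataset if and only if the width is at most $m_x+H-3$.

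## 1. Introduction

GNNs build node representations by repeated aggregation over neighborhoods. Multiscale GNNs add a skip connection from every layer to the output, so that a prediction can use neighborhoods of every radius (Xu et al., 2018).

Xu, Zhang, Jegelka and Kawaguchi (2021) analyzed the training of these networks with linear activations. They proved convergence to a global minimum at a linear rate under two conditions. One is a rank condition on the graph features. The other asks that an eigenvalue $\lambda_T$ of the weight products stay away from zero, which requires the width to be at least the input dimension. They checked both conditions numerically, and argued that skip connections, depth and informative labels each speed up training.

The second condition concerns the trajectory itself, and one would like to remove it. There is reason to expect that this is possible. In unregularized linear networks, the familiar examples of sublinear convergence start from exactly balanced weights, and imbalance restores a linear rate (Min et al., 2021; Xiong et al., 2024). This leads to our question:

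> *On well-conditioned data, does a randomly initialized multiscale linear GNN that reaches a global minimum do so at a linear rate? If not, how slow can it be?*

We answer the first part in the negative by constructing *slow minima*: global minima around which almost every trajectory converges only polynomially. Every singular value of the feature matrix in our examples equals one, and the labels come from a GNN of width one. The mechanism is a skip connection whose output should vanish but whose weights do not. It forces the hidden representation to lose rank, so a wide network locally behaves like a narrow one.

We then show that the construction is sharp in two ways. Its exponent tends to one as the depth grows, whereas every bounded trajectory has some exponent above one. For scalar labels, it also covers every width at which a slow minimum can exist.

Section 2 fixes notation, and Section 3 gives the construction and its limits. Section 4 treats skip connections, depth and labels in turn. Complete proofs are in the Appendix.

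## 2. Preliminaries

### 2.1. Notation and Background

A graph has $n$ nodes, features $X\in\mathbb R^{m_x\times n}$ and an aggregation matrix $S\in\mathbb R^{n\times n}$. In our examples, $S$ may be any matrix whose off-diagonal entries are positive on edges and zero elsewhere. This includes GCN (Kipf & Welling, 2017) and GIN (Xu et al., 2019). The nodes in a set $\mathcal I$ carry labels $Y\in\mathbb R^{m_y\times|\mathcal I|}$. For depth $H$, their multi-hop features are the columns of
$$G=[X^\top,(XS)^\top,\dots,(XS^H)^\top]^\top_{*\mathcal I}.$$
Throughout, $H\ge2$ and $m_x\ge2$. Norms are Euclidean or Frobenius. The Fibonacci numbers start with $F_1=F_2=1$.

### 2.2. Problem Setup

**Definition 1** (Linear GNNs). A *multiscale linear GNN* of width $m$ has weights $\theta=(W,B)$ with $B_1\in\mathbb R^{m\times m_x}$, $B_2,\dots,B_H\in\mathbb R^{m\times m}$, $W_0\in\mathbb R^{m_y\times m_x}$ and $W_1,\dots,W_H\in\mathbb R^{m_y\times m}$. Its output is
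$$f(X,\theta)=\sum_{l=0}^H Z_lXS^l,\qquad Z_l=W_l\bar B_l,\qquad \bar B_l=B_l\cdots B_1,\quad \bar B_0=I.$$
We call $Z=[Z_0,\dots,Z_H]$ its *filter*. The *plain linear GNN* has only the term $l=H$.

We train by gradient flow, $\dot\theta_t=-\nabla L(\theta_t)$, on $L(\theta)=\|ZG-Y\|^2$, and write $L^*=\inf L$. Theorem 2(i) of Xu et al. (2021) states that
$$L(\theta_T)-L^*\le (L(\theta_0)-L^*)\,e^{-4\lambda_T\sigma_{\min}^2(G)T},\qquad \lambda_T=\min_{l}\inf_{t\le T}\lambda_{\min}(\bar B_l^\top\bar B_l). \tag{1}$$

**Definition 2** (Slow minimum). A trajectory *converges linearly* if $L(\theta_t)-L^*=O(e^{-ct})$ for some $c>0$. A global minimum is *slow* if it has a neighborhood from almost every point of which the trajectory fails to converge linearly.

All rates refer to $t\to\infty$. Their constants may depend on the dataset and the initialization.

## 3. Convergence Analysis

### 3.1. Slow Minima on Orthonormal Features

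**A small example.** Let $m=m_x=2$, $m_y=1$ and $H=3$. Suppose the training set requires
$$Z_0=Z_1=0,\qquad \begin{bmatrix}Z_3\\ Z_2\end{bmatrix}=\begin{bmatrix}1&s\\ s&0\end{bmatrix}\ \text{ for some } s.$$
The network can represent all these solutions. But while $W_1\neq0$, the requirement $W_1B_1=0$ makes $B_1$ singular, and so the displayed matrix must have determinant zero. Its determinant is $-s^2$. The loss therefore sees $s$ only at order $s^4$, which leads to the rate $t^{-2}$.

**The general construction.** Number the features $j=0,\dots,m_x-1$. For $0\le i\le H$, let $z_{ij}\in\mathbb R^{m_y}$ be column $j$ of $Z_{H-i}$, so that $i=0$ is the deepest layer. Fix a unit vector $y\in\mathbb R^{m_y}$, a number $\gamma\in[0,1]$, and integers with $1\le q\le p\le H-1$ and $q\le m_x-1$. Consider the equations

- **(E1)** $z_{00}=y$;
- **(E2)** $z_{10}=\gamma z_{01}$, and $z_{i+1,0}=\gamma z_{i,\min(i,q)}$ for $1\le i<p$;
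- **(E3)** $z_{0,j+1}=z_{j+1,j}$ for $1\le j<q$;
- **(E4)** $z_{pq}=0$;
- **(E5)** $z_{ij}=0$ whenever $i>p$ or $j>q$.

Move the unknowns to the left and scale each coefficient vector to unit norm. No unknown occurs twice, so these vectors are orthonormal.

Take a tree consisting of a center with several legs, each a path of $H+1$ further nodes. For a leaf $v$ and $l\le H$, the vector $X(S^l)_{*v}$ is a positive multiple of the feature at distance $l$ from $v$, plus a combination of nearer features. We can therefore prescribe the multi-hop features of each leaf by solving a triangular system on its leg.

We use one labeled leaf for each equation, and one test leaf whose prediction is $z_{01}$ and whose label is zero. Call this dataset $\mathcal D(p,q,\gamma)$, and let $L_{\rm test}=\|z_{01}\|^2$.

The columns of $G$ are orthonormal, so $\sigma_{\min}(G)=1$. All labels are produced by the filter $Z^*$ whose only nonzero entry is $z_{00}=y$. This is the filter of a plain GNN of width one, so $L^*=0$. Define
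$$k=F_{2q+1}+(p-q)F_{2q}\ \ge 2.$$

**Theorem 1.** *Let $0<\gamma\le1$ and $m\le m_x-q+(H-1-p)m_y$. On $\mathcal D(p,q,\gamma)$, the multiscale linear GNN has a slow minimum. From almost every point of a neighborhood of it, $\theta_t$ converges and*
$$L(\theta_t)=\Theta\big(t^{-k/(k-1)}\big),\qquad L_{\rm test}(\theta_t)=\Theta\big(t^{-1/(k-1)}\big). \tag{2}$$

*Proof (sketch).* The shallow skip connections confine the array $(z_{ij})$ to the form $a_ib_j$. Equations (E1)–(E3) then compute successive powers of $s=b_1$, and (E4) penalizes $s^k$. In suitable coordinates the loss is exactly $\|u\|^2+\gamma^{2k-2}s^{2k}$, and almost every trajectory approaches its limit along the $s$ direction. See Appendices A.1–A.3. ∎

We call $k$ the *order* of the slow minimum. Since the neighborhood is open, (2) holds with positive probability under every nondegenerate Gaussian initialization.

**The condition on $\lambda_T$.** Combining (1) and (2) gives $\lambda_T=O(\log T/T)$ on these trajectories. Xu et al. offer two ways to certify their condition. One is to check that $\lambda_T>0$ when training stops. The other is a *singular margin*: a positive lower bound on $\sigma_{\min}(\bar B_l)$ over the whole set $\{L\le L(\theta_0)\}$. Neither excludes slow convergence.

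**Proposition 1.** *On any dataset, no initialization has a positive singular margin for any $l\ge1$. If $m>m_x$, almost every initialization has $\lambda_T>0$ for all finite $T$.*

### 3.2. Slow Convergence with High Probability

Patel et al. (2025) obtain a linear rate for plain GNNs without any assumption on the trajectory. They set the first layer to zero and choose the others suitably. For multiscale GNNs, a small first layer can instead make (2) almost certain.

**Theorem 2.** *Let $m\le 1+(H-1-p)m_y$. Draw all weights except $B_1$ from any distribution with a density, and let $\delta>0$. There is $\epsilon>0$ with the following property. If $0<\gamma\le\epsilon$ and $B_1$ is drawn independently from any distribution with a density, then (2) holds on $\mathcal D(p,q,\gamma)$ with probability at least $1-\delta-\Pr(\|B_1\|>\epsilon)$.*

*Proof (sketch).* If $\gamma=0$ and $B_1=0$, only one column of $B_1$ is ever trained, and the flow converges linearly. Its limit depends analytically on the initialization, and is almost surely a point of the type used in Theorem 1. The neighborhood in that theorem does not shrink as $\gamma\to0$, so trajectories with small $\gamma$ and $B_1$ enter it. See Appendix A.4. ∎

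For example, the other layers may have standard Gaussian or uniform entries, while $B_1$ is Gaussian with small variance. The columns of $G$ remain orthonormal for every $\gamma$.

### 3.3. Sharpness

Slow minima disappear once the width reaches a threshold.

**Theorem 3.** *If $m\ge m_x+Hm_y-2$, no dataset has a slow minimum. In fact, every neighborhood of a global minimum contains a nonempty open set of initializations that converge linearly.*

*Proof (sketch).* Perturb the weights without changing the filter, so as to maximize the ranks of the $\bar B_l$. A dimension count then shows that $\theta\mapsto Z$ is a submersion, except in one case where the residual is linear in suitable variables. See Appendix A.5. ∎

Theorem 1 with $p=q=1$ covers all $m\le m_x+(H-2)m_y-1$. For scalar labels the two ranges meet.

**Corollary 1.** *For $m_y=1$, a slow minimum exists for some dataset if and only if $m\le m_x+H-3$.*

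The exponent in (2) cannot be lowered to one, by a standard consequence of the Łojasiewicz inequality.

**Proposition 2.** *On any dataset, every bounded trajectory has a limit $\theta_\infty$, and $L(\theta_t)-L(\theta_\infty)=O(t^{-1-c})$ for some $c>0$.*

## 4. Implicit Deceleration

Xu et al. compare training speeds through the instantaneous decrease $-\dot L$. Each of the three factors that they find helpful can have the opposite effect on the eventual rate.

### 4.1. Deceleration with Skip Connections

**Theorem 4.** *In Theorem 2, let $m_y=1$. Then $\epsilon$ can be chosen so that the same probability bound holds for the following joint event. The multiscale GNN satisfies (2), while the plain GNN, started from the same $B_1,\dots,B_H,W_H$ on the same data, drives both $L$ and $L_{\rm test}$ to zero at a linear rate.*

To reach test loss $\varepsilon$, the plain GNN thus needs time $O(\log(1/\varepsilon))$ and the multiscale GNN needs time $\Theta(\varepsilon^{-(k-1)})$. Both converge to the same predictions.

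### 4.2. Deceleration with More Depth

**Corollary 2.**

1. *For every width $m$ and depth $H>m$, Theorems 1 and 2 apply with $k=H-m+1$.*
2. *If $H\ge3$ and $m=m_x\ge H/2$, Theorem 1 applies with $k=F_H$. If moreover $H=2m-1$, so does Theorem 2.*

*Proof.* For the first claim take $q=1$ and $p=H-m$. For the second take $q=\lfloor (H-1)/2\rfloor$ and $p=H-1-q$. ∎

Hence, for every width and every $c>0$, even the guarantee $L(\theta_t)=O(t^{-1-c})$ for almost every initialization fails at large depth. Proposition 2 shows that this is the strongest such statement for bounded trajectories. As an illustration, for $H=10$ and $m=m_x\ge5$, the test loss can decay like $t^{-1/54}$.

### 4.3. Label Distribution: Signal vs. Noise

Our labels are pure signal, since a GNN generates them without error. Noise removes the slow minima.

**Proposition 3.** *Keep the graph and features of $\mathcal D(p,q,\gamma)$, and let $m\ge m_x$. For almost every $Y$, every trajectory that converges to a global minimum converges linearly.*

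These linear rates cannot have constants that are uniform in $Y$. By continuity, a small enough perturbation of our labels follows the slow trajectory for any prescribed time.

## 5. Related Work

**Convergence of linear GNNs.** The closest works are Xu et al. (2021) and Patel et al. (2025). Both prove sufficient conditions for a linear rate, the latter for plain GNNs. We do not contradict (1). We show that its condition on the trajectory cannot be replaced by random initialization, well-conditioned features and $m\ge m_x$.

**Imbalance in linear networks.** Gradient flow conserves the imbalance between adjacent layers (Arora et al., 2018; Du et al., 2018). For two layers, Min et al. (2021) and Zhang and Peyré (2026) derive linear rates from spectral conditions on conserved quantities. A nonsingular imbalance meets the condition of Min et al. once the width is at least the sum of the input and output dimensions minus one. Theorem 3 has the same form, with $Hm_y$ as the output dimension. Its proof adapts the loss-preserving perturbations of Laurent and von Brecht (2018).

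**Sublinear rates.** Xiong et al. (2024) prove an $\Omega(t^{-2})$ lower bound from random initialization for symmetric matrix factorization. Under restricted isometry, they show that untying the two factors restores a linear rate. Chen et al. (2026) give a sublinear example for asymmetric sensing with a balancing regularizer, and Xu and Du (2023) obtain $\Theta(t^{-3})$ for learning one ReLU neuron. Josz and Ouyang (2026) and Elhishi et al. (2026) compute Łojasiewicz exponents for matrix factorization.

To our knowledge, sublinear convergence from almost every point of an open set has not been shown before for a linear network with squared loss, untied weights, no regularizer and no bottleneck. Chains of quadratic equations are a classical source of exponentially large exponents in error bounds (see Sturm, 2000), and (E2)–(E4) borrow that idea.

## 6. Conclusion

Multiscale linear GNNs can converge at rates arbitrarily close to $1/t$ on orthonormal features and realizable labels. For scalar labels, the width that excludes slow minima is exactly $m_x+H-2$, so it must grow with the depth.

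Our rates are asymptotic, and the slow phase may begin when the loss is already small. Without a small first layer, we prove only positive probability of slow convergence. Theorem 3 is local: we do not prove that almost every initialization converges linearly above the threshold. For $m_y>1$, we leave $2m_y-2$ widths undecided.

## A. Proofs

We write $a\asymp b$ if $cb\le a\le Cb$ for positive constants $c,C$. The flow exists for all $t\ge0$, because $\int_0^T\|\dot\theta_t\|^2dt\le L(\theta_0)$. We repeatedly use the Polyak–Łojasiewicz inequality
$$\|\nabla L\|^2\ge c\,(L-L^*). \tag{PL}$$
While (PL) holds along a trajectory, the loss gap decays exponentially and the length of the trajectory is at most $2\sqrt{(L(\theta_0)-L^*)/c}$. So if (PL) holds near a global minimum, all trajectories starting close enough to it converge linearly.

Let $v_j$ be column $j$ of $B_1$. For $0\le i<H$, put $U_i=W_{H-i}B_{H-i}\cdots B_2$, so that $z_{ij}=U_iv_j$. Let $U$ stack all the $U_i$, and let $U_{\rm sh}$ stack those of the shallow layers, $p<i<H$. Thus $U_{\rm sh}$ has $(H-1-p)m_y$ rows.

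### A.1. The Loss near a Base Point

We call $\theta^*$ a *base point* if, for some $J$ with $0\in J\subseteq\{0\}\cup\{q+1,\dots,m_x-1\}$:

- **(B1)** its filter is $Z^*$;
- **(B2)** $v_j=0$ for $j\notin J$, and the columns of $\bar B_H$ indexed by $J$ are linearly independent;
- **(B3)** $\operatorname{rank}U_{\rm sh}=m-|J|$.

This definition does not involve $\gamma$. Write $L_\gamma$ for the loss on $\mathcal D(p,q,\gamma)$. It is analytic in $(\theta,\gamma)$ for all real $\gamma$.

**Lemma 1.** *Near a base point there are coordinates $(u,s,w)$, centered at it and analytic in $(\theta,\gamma)$, with $s$ scalar, such that uniformly in $|\gamma|\le2$,*
$$L_\gamma\asymp\|u\|^2+\gamma^{2k-2}s^{2k},\qquad z_{01}=sy+O(\|u\|). \tag{3}$$

*Proof.* Set $\alpha_0=0$, $\alpha_1=\beta_1=1$, and
$$\alpha_{i+1}=\alpha_i+\beta_{\min(i,q)}\quad(1\le i<p),\qquad \beta_{j+1}=\alpha_{j+1}+\beta_j\quad(1\le j<q).$$
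By induction, $\alpha_j=F_{2j-1}$ and $\beta_j=F_{2j}$ for $1\le j\le q$. Hence $\alpha_p+\beta_q=k$.

*Coordinates.* Fix a matrix $E$ whose columns complete $\{v_h(\theta^*)\}_{h\in J}$ to a basis of $\mathbb R^m$. At $\theta^*$, the matrix $U_{\rm sh}$ annihilates these $v_h$. By (B3), $U_{\rm sh}E$ is therefore injective at and near $\theta^*$.

For $j\notin J$, write uniquely $v_j=\sum_{h\in J}c_{hj}v_h+Ed_j$. Put $a_i=z_{i0}$ and $b_j=c_{0j}$. Then
$$z_{ij}=a_ib_j+\sum_{h\in J\setminus\{0\}}c_{hj}z_{ih}+U_iEd_j\qquad(i<H,\ j\notin J). \tag{4}$$

The entries of $W_0$, of $z_{ih}$ for $i<H$ and $h\in J$, and of $(b_j,d_j)$ for $j\notin J$ have independent differentials. Indeed, by (B2) the first two groups can be varied freely through the $W_l$, which do not affect the third. The third can be varied freely through the $v_j$ with $j\notin J$, which do not affect the first two.

Let $s=b_1$, and let $u$ consist of:

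1. $W_0$; the $z_{ih}$ with $i<H$ and $h\in J\setminus\{0\}$; and the $a_i$ with $p<i<H$;
2. the $d_j$ with $j\notin J$;
3. $a_i-(\gamma s)^{\alpha_i}y$ for $0\le i\le p$; $\ b_j-\gamma^{\beta_j-1}s^{\beta_j}$ for $2\le j\le q$; and $b_j$ for $j>q$, $j\notin J$.

We have only subtracted functions of $s$. So $(u,s)$ still has independent differentials, and it vanishes at $\theta^*$. Complete it to a coordinate system by affine functions $w$ of $\theta$, chosen independently of $\gamma$.

*The bound $\|u\|=O(\sqrt{L_\gamma})$.* Each of (E1)–(E5) holds up to an error $O(\sqrt{L_\gamma})$. Group 1 is bounded directly by (E5). Next, (E5) and (4) for $p<i<H$ bound $U_{\rm sh}Ed_j$, and hence group 2. Now (4) gives $z_{ij}=a_ib_j+O(\sqrt{L_\gamma})$.

Up to this error, (E1) gives $a_0=y$, and then (E5) gives $b_j=0$ for $j>q$, $j\notin J$. Equations (E2) and (E3) read
$$a_1=\gamma a_0s,\qquad a_{i+1}=\gamma a_ib_{\min(i,q)},\qquad a_0b_{j+1}=a_{j+1}b_j.$$
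Solving them in the order $a_1,a_2,b_2,\dots,a_q,b_q,a_{q+1},\dots,a_p$ bounds the rest of group 3.

*Conclusion.* If $u=0$, then $z_{01}=sy$ and all equations hold exactly except (E4), whose residual is $\gamma^{k-1}s^ky$. The residuals are Lipschitz in $u$, so
$$\big|\sqrt{L_\gamma}-|\gamma|^{k-1}|s|^k\big|\le C\|u\|.$$
Together with $\|u\|=O(\sqrt{L_\gamma})$, this proves (3). ∎

### A.2. Dynamics near a Base Point

**Lemma 2.** *Let $\theta^*$ be a base point and $\gamma_0\in[0,1]$. There is a neighborhood $\mathcal U$ of $\theta^*$ such that, for every $\gamma>0$ close enough to $\gamma_0$, almost every trajectory of $L_\gamma$ from $\mathcal U$ converges and satisfies (2).*

*Proof.* **Normal form.** By (3), the Hessian of $L_\gamma$ in $u$ is positive definite at $(\theta^*,\gamma_0)$. The analytic Morse lemma with parameters $(s,w,\gamma)$ gives a change of the variable $u$ after which
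$$L_\gamma=\|\tilde u\|^2+g(s,w,\gamma),$$
where $g$ is the local minimum of $L_\gamma$ over $u$.

By (3), $g\asymp\gamma^{2k-2}s^{2k}$. Taylor expansion in $s$, and in $\gamma$ if $\gamma_0=0$, shows that $g=\gamma^{2k-2}s^{2k}h$ with $h$ analytic and positive. Put $\tilde s=sh^{1/(2k)}$ and $\nu=\gamma^{2k-2}$. Dropping the tildes and writing $x=(u,s,w)$, we have
$$L=\|u\|^2+\nu s^{2k},\qquad \dot x=-K(x)\nabla L(x).$$
On a fixed small ball around zero, the symmetric matrix $K$ is positive definite, with bounded norm, inverse and derivative. These bounds are uniform in $\gamma$, as are the constants in the inequalities below.

Let $\psi=\nu|s|^{2k-1}$. In the ball,
$$\tfrac12\tfrac{d}{dt}\|u\|^2\le-2c\|u\|^2+C\|u\|\psi,\qquad \|\dot x\|\asymp\|u\|+\psi,\qquad -\dot L\asymp\|u\|^2+\psi^2.$$
Put $\Lambda=C/c$ and $\mathcal C=\{\|u\|<\Lambda\psi\}$.

**Before entering $\mathcal C$.** Here $\|u_t\|\le\|u_0\|e^{-ct}$ and $\|\dot x\|=O(\|u\|)$. This part of the trajectory has length $O(\|x_0\|)$.

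**After entering $\mathcal C$.** On the closure of $\mathcal C$ we have $|\dot s|=O(|s|^{2k-1})$, so $s$ cannot reach zero in finite time. At a boundary point with $s\ne0$,
$$\tfrac d{dt}\log\|u\|\le-c,\qquad \big|\tfrac d{dt}\log\psi\big|=O(|s|^{2k-2}).$$
If the ball is small, $\|u\|/\psi$ is strictly decreasing there. So the trajectory does not leave $\mathcal C$ while it is in the ball.

In $\mathcal C$ we have $L\asymp\nu s^{2k}$ and $-\dot L\asymp\psi^2$. Hence $\rho=(L/\nu)^{1/(2k)}$ satisfies
$$\rho\asymp|s|,\qquad -\dot\rho\asymp\nu\rho^{2k-1}\asymp\|\dot x\|. \tag{5}$$
The length of this part is at most a constant times the value of $\rho$ on entry, which is $O(\|x_0\|)$.

Consequently, all trajectories from a small neighborhood $\mathcal U$, independent of $\gamma$, stay in the ball and converge. For those that enter $\mathcal C$, (5) shows that $\rho^{-(2k-2)}$ grows linearly in $t$. Thus
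$$|s|=\Theta(t^{-1/(2k-2)}),\qquad L=\Theta(t^{-k/(k-1)}).$$
In the coordinates of Lemma 1, $|s|$ has the same order and $\|u\|=O(\sqrt L)=o(|s|)$. The second part of (3) now gives the rate of $L_{\rm test}$.

**Almost every trajectory enters $\mathcal C$.** Let $\mathcal N$ be the relatively closed set of points of $\mathcal U$ whose trajectories never enter it. Along these, $\|u_t\|\le\|u_0\|e^{-ct}$ and $\psi\le\|u\|/\Lambda$. So $s_t\to0$, and
$$|s_t|\le\int_t^\infty|\dot s|=O(\|u_0\|e^{-ct}).$$

Take two such trajectories whose initial points differ only in $s$. Write $\zeta=(s,w)$, and let $\Delta$ denote the difference between the trajectories. The derivative of the vector field in $\zeta$ is $O(\|u\|+|s|)$. The derivative of its $u$ component in $u$ is $-2K_{uu}+O(\|x\|)$. Integrating these along the segment between the two trajectories gives
$$\tfrac d{dt}\|\Delta u\|\le-c'\|\Delta u\|+\eta(t)\|\Delta\zeta\|,\qquad \|\Delta\dot\zeta\|\le C'\|\Delta u\|+\eta(t)\|\Delta\zeta\|,$$
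where $\eta(t)=O(\operatorname{diam}(\mathcal U)\,e^{-ct})$.

Since $\Delta u_0=0$, the first inequality gives $\int\|\Delta u\|\le(1/c')\int\eta\|\Delta\zeta\|$. For small $\mathcal U$, the second then gives
$$V:=\int_0^\infty\|\Delta\dot\zeta\|\,dt\le\tfrac13\sup_t\|\Delta\zeta_t\|\le\tfrac13(|\Delta s_0|+V).$$
Also $|\Delta s_0|\le V$, because $\Delta s_t\to0$. Hence $V=0$ and $\Delta s_0=0$. Every line in the $s$ direction thus meets $\mathcal N$ at most once, and $\mathcal N$ is null by Fubini's theorem. ∎

### A.3. Proof of Theorem 1

By Lemma 2 with $\gamma_0=\gamma$, it suffices to exhibit a base point. Choose $J$ of size $\min(m,m_x-q)$. The hypothesis gives $m-|J|\le(H-1-p)m_y$.

Let the $v_h$ for $h\in J$ be the first $|J|$ standard basis vectors, with $v_0=\mathbf e_1$, and let the other $v_j$ vanish. Set $B_2=\dots=B_H=I$ and $W_H=y\mathbf e_1^\top$. Use the remaining $m-|J|$ basis vectors as rows of $W_1,\dots,W_{H-1-p}$, and set all other rows of $W_0,\dots,W_{H-1}$ to zero. Then (B1)–(B3) hold. ∎

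### A.4. Proof of Theorem 2

We first extend a standard boundedness property of plain linear networks (see Bah et al., 2022).

**Lemma 3.** *For multiscale and plain linear GNNs, a trajectory with bounded filter has bounded weights.*

*Proof.* Put $B_{H+1}=0$. For the plain GNN, also put $W_l=0$ for $l<H$. For $l\ge1$, the loss is invariant under $(B_l,B_{l+1},W_l)\mapsto(MB_l,B_{l+1}M^{-1},W_lM^{-1})$. Differentiating at $M=I$ shows that
$$C_l=B_lB_l^\top-B_{l+1}^\top B_{l+1}-W_l^\top W_l$$
is constant in time.

The matrix $W_0=Z_0$ is bounded. If the other weights were unbounded, normalizing them and passing to a subsequence would give nonzero weights with $C_l=0$ and $Z_l=0$ for all $l\ge1$.

For these weights, let $P_l$ be the orthogonal projection onto the range of $\bar B_l$. Then $W_lP_l=0$, so
$$\|B_lP_{l-1}\|^2=\|P_lB_lP_{l-1}\|^2\le\|P_lB_l\|^2=\|B_{l+1}P_l\|^2.$$
Since $P_0=I$ and $B_{H+1}=0$, we get $B_1=0$. The equations $C_l=0$ then force all the weights to vanish, a contradiction. ∎

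**Step 1: the flow at $\gamma=0$.** At $\gamma=0$, no equation couples column $0$ to another column. The subspace $\mathcal V=\{v_j=0\text{ for }j\ge1\}$ is invariant. On it, the loss is $\|W_0\|^2+\ell$, where
$$\ell=\|U_0v_0-y\|^2+\sum_{0<i<H}\|U_iv_0\|^2.$$
The two summands evolve independently.

Let $\Sigma=\{B_1=0,\ y^\top U_0\ne0\}$. At $\phi\in\Sigma$ we have $\ell=1$ and $\nabla_{v_0}\ell\ne0$, so $\ell$ drops below one immediately. Thus $\|z_{00}\|$ is bounded away from zero for $t\ge1$. By Lemma 3 the weights are bounded, so column $0$ of each $\bar B_l$ is also bounded away from zero. The gradients in the $W_l$ now give (PL).

The trajectory therefore converges to a point $\pi(\phi)\in\mathcal V$ with zero loss. This point satisfies (B1) and (B2) with $J=\{0\}$.

**Step 2: $\pi$ is analytic on $\Sigma$.** Let $r=(W_0,U_0v_0-y,U_1v_0,\dots,U_{H-1}v_0)$, and let $D$ be its Jacobian on $\mathcal V$. Then
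$$\dot\theta=-2D^\top r,\qquad \dot r=-2DD^\top r.$$
These polynomial equations also make sense for complex weights. By (B2), $D$ is onto at $\pi(\phi)$. So on a small complex ball around that point, the Hermitian part of $DD^\top$ is uniformly positive definite.

In that ball, $\|r\|$ decays exponentially and $\|\dot\theta\|=O(\|r\|)$. On a smaller ball, the holomorphic flow maps therefore converge uniformly as $t\to\infty$, and their limit is holomorphic. Composing it with the flow over a finite time shows that $\pi$ is analytic near $\phi$.

**Step 3: almost every limit is a base point.** At $\pi(\phi)$ we have $U_{\rm sh}v_0=0$, so $\operatorname{rank}U_{\rm sh}\le m-1$.

The complement of $\Sigma$ in $\{B_1=0\}$ is algebraic of codimension at least $m$. To see this, take the first vanishing product among $y^\top W_H,\ y^\top W_HB_H,\dots$; it imposes $m$ independent linear conditions on its last factor. In particular, $\Sigma$ has full measure. If $m=1$, (B3) is automatic. If $m\ge2$, then $\Sigma$ is connected, and by Step 2 it suffices to find one $\phi\in\Sigma$ whose limit has a nonzero minor of order $m-1$ in $U_{\rm sh}$.

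Take the weights of Appendix A.3 with $J=\{0\}$, which the hypothesis on $m$ permits, and replace $B_1$ by zero. Along this trajectory, the only residual is a multiple of $y$ in (E1), and all forward and backward signals are multiples of $\mathbf e_1$. Only the top left entries of the $B_l$ and the first column of $W_H$ change. Hence $U_{\rm sh}$ stays constant, with rank $m-1$.

**Step 4: perturbation.** By Step 3, there is a compact set $\mathcal K\subset\Sigma$ of probability at least $1-\delta$ on which $\pi(\phi)$ is always a base point.

For $\phi\in\mathcal K$, apply Lemma 2 at $\pi(\phi)$ with $\gamma_0=0$ to obtain an open set $\mathcal U_\phi$. The trajectory from $\phi$ at $\gamma=0$ lies in $\mathcal U_\phi$ at some time $T_\phi$. By continuity, so do all trajectories with nearby initial point and small $\gamma$.

By compactness, there is $\epsilon\in(0,1]$ such that finitely many of these neighborhoods cover all cases in which $\gamma\le\epsilon$, $\|B_1\|\le\epsilon$ and the other weights lie in $\mathcal K$. For fixed $\gamma>0$, each time-$T_\phi$ map is a local diffeomorphism, so it pulls the null set of Lemma 2 back to a null set. The initialization has a density, and the theorem follows. ∎

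### A.5. Proof of Theorem 3

Since $m\ge m_x$, every filter is attainable. If $Z^\circ$ is the filter of a global minimum, then
$$L-L^*=\|(Z-Z^\circ)G\|^2.$$
This quadratic satisfies (PL) as a function of $Z$, and (PL) is preserved locally under composition with a submersion. It suffices to find, in any open neighborhood $\mathcal U$ of the minimum, a point with filter $Z^\circ$ near which (PL) holds.

Among the points of $\mathcal U$ with filter $Z^\circ$, choose one that maximizes $\sum_l\operatorname{rank}\bar B_l$. If every $\bar B_l$ is injective, varying the $W_l$ shows that $\theta\mapsto Z$ is a submersion, and we are done.

Otherwise, let $j$ be the first index for which $\bar B_j$ is not injective. For each $h\ge1$, let $\mathcal R_h$ be the range of $\bar B_h$, and let $O_h$ stack the matrices $W_lB_l\cdots B_{h+1}$ for $h\le l\le H$.

We claim that $\ker O_j\subseteq\mathcal R_j$. If not, take $g\in\ker O_j\setminus\mathcal R_j$ and $0\ne x\in\ker\bar B_j$. Choose $\xi$ with $\xi^\top\bar B_{j-1}=x^\top$. Adding $\varepsilon g\xi^\top$ to $B_j$ preserves the filter and raises the rank of $\bar B_j$. For small $\varepsilon$ it lowers no rank, which contradicts maximality.

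The claim gives
$$\operatorname{rank}O_j=m-\operatorname{rank}\bar B_j+\operatorname{rank}(O_j\bar B_j)\ge Hm_y-1+\operatorname{rank}(O_j\bar B_j).$$
The matrix $O_j$ has $(H-j+1)m_y$ rows. So it has full row rank, unless perhaps $j=1$ and $UB_1=0$. If it has full row rank, varying $B_j$ moves $Z_j,\dots,Z_H$ freely, and varying $W_0,\dots,W_{j-1}$ moves the rest. Again $\theta\mapsto Z$ is a submersion.

**The case $j=1$ and $UB_1=0$.** Here $\dim\mathcal R_l^\perp\ge Hm_y-1\ge(H-1)m_y$. For $2\le l\le H$, choose an isometry $Q_l:\mathbb R^{(H-1)m_y}\to\mathcal R_l^\perp$, and let $\Pi_l$ select the $(l-1)$-th block of $m_y$ coordinates. Add $\varepsilon Q_lQ_{l-1}^\top$ to $B_l$ for $l\ge3$, and add $\varepsilon\Pi_lQ_l^\top$ to $W_l$ for $l\ge2$.

This changes neither the $\bar B_l$ nor the filter. The block of $O_2Q_2$ belonging to layer $l$ is a polynomial in $\varepsilon$ with leading term $\varepsilon^{l-1}\Pi_l$. So $\det(O_2Q_2)$ is a nonzero polynomial, and we may assume that $O_2$ has full row rank. Since $U$ consists of $W_1$ and $O_2B_2$, the map $\theta\mapsto(W_0,U,B_1)$ is then a submersion, and in particular open. We may therefore treat $(W_0,U,B_1)$ as free variables.

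Split $U=[U',U'']$ and $B_1=\begin{bmatrix}V'\\V''\end{bmatrix}$ along the fixed decomposition $\mathcal R_1\oplus\mathcal R_1^\perp$. At our point, $U'=0$ and $V''=0$. Because $UB_1=U'V'+U''V''$, we have
$$L-L^*=\|M(U'',V')\,\omega\|^2,\qquad \omega=(W_0-Z_0^\circ,\ U',\ V''),$$
for a matrix $M$ that depends continuously on $(U'',V')$.

Keeping $\omega=0$, move $(U'',V')$ slightly to a point where $\operatorname{rank}M$ is locally maximal. Near that point the rank is constant, so the nonzero singular values of $M$ are bounded below. Hence $\|\nabla_\omega L\|^2=4\|M^\top M\omega\|^2\ge c\|M\omega\|^2$, which gives (PL). ∎

### A.6. Proof of Theorem 4

For the plain GNN, $z_{ij}=0$ whenever $i\ge1$. With $m_y=1$, its loss is
$$L=(z_{00}-y)^2+\sum_{j\ge1}c_jz_{0j}^2,$$
where $c_1=\gamma^2/(1+\gamma^2)$ and $c_j\in\{\frac12,1\}$ for $j\ge2$.

Take $\mathcal K$ from Appendix A.4. At each point of $\mathcal K$, this loss equals one and its gradient is nonzero. After decreasing $\epsilon$, continuity and compactness give $L(\theta_1)<1$ in all the cases covered in Step 4. Hence $|z_{00}|$ is bounded away from zero for $t\ge1$.

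For $\gamma>0$ all $c_j$ are positive, so the filter is bounded. By Lemma 3, so are the weights. Since $z_{00}=U_0v_0$, the row vector $U_0$ is bounded away from zero. Thus
$$\|\nabla_{B_1}L\|^2=\|U_0\|^2\,\|\nabla_{Z_H}L\|^2\ge cL.$$
The loss converges linearly, and $L_{\rm test}\le L/c_1$. ∎

### A.7. Proofs of Propositions 1–3

**Proposition 1.** Multiply $B_l$ by $c>0$, and divide $W_l$ and (if $l<H$) $B_{l+1}$ by $c$. The loss is unchanged, while $\sigma_{\min}(\bar B_l)\to0$ as $c\to0$. This proves the first claim.

For the second, if $\bar B_{j-1}$ is injective, then $B_j\mapsto\bar B_j$ is a linear map onto $\mathbb R^{m\times m_x}$. Considering the first noninjective product, we see that the weights with some $\bar B_l$ noninjective form an algebraic set of codimension at least $m-m_x+1\ge2$. The initial points that reach this set in finite time lie in countably many smooth images of manifolds of one more dimension, so they form a null set. For every other initial point, continuity gives $\lambda_T>0$ for all finite $T$. ∎

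**Proposition 2.** By Łojasiewicz (1984), a bounded trajectory of an analytic gradient flow converges. Near its limit, $\|\nabla L\|\ge c_0|L-L(\theta_\infty)|^\beta$ for some $\beta\in(\frac12,1)$. The gap $\Delta=L-L(\theta_\infty)$ eventually satisfies $\dot\Delta\le-c_0^2\Delta^{2\beta}$. Hence $\Delta=O(t^{-1/(2\beta-1)})$, and this exponent exceeds one. ∎

**Proposition 3.** Since $m\ge m_x$ and $G$ has full column rank, the map $\theta\mapsto ZG$ is onto, so $L^*=0$ for every $Y$. By Sard's theorem, almost every $Y$ is a regular value of this map. For such $Y$, the Jacobian is onto at every global minimum, and (PL) holds nearby. ∎
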